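# A Short Convergence Proof for Relaxation with Simultaneous Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd showed that the relaxation method for a consistent system of linear inequalities keeps its convergence properties when each step projects onto several hyperplanes at once. The hyperplanes must have pairwise nonacute normals, belong to violated or tight constraints, and include a most violated one. We give a short, self-contained proof that uses no multipliers, no duality and no theorem on nonnegative inverses. It yields linear convergence, with Todd's explicit constant, for relaxation parameters strictly between 0 and 2. It also yields finite termination of the reflection version when the solution set is full-dimensional. Todd's theorem on nonnegative inverses follows as a corollary, and one of his conditions on the hyperplanes is shown to be unnecessary.

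## 1. Introduction

The relaxation method of Agmon [1] and of Motzkin and Schoenberg [11] looks for a solution of $Ax\le b$ by moving toward, or through, the hyperplane of a most violated constraint. When two constraints have nearly opposite normals, the iterates may zigzag between them for a long time. Todd [13] proposed treating such constraints together, by projecting onto the intersection of their hyperplanes. His main theorem [13, Theorem 5] says that the classical convergence results survive this change, and his Theorem 3 supplies an explicit constant for the convergence ratio. We reprove both.

The first difficulty is to show that projecting onto the hyperplanes is the same as projecting onto the corresponding half-spaces. Todd splits a vector into positive and negative parts to prove that the Gram matrix of the normals has a nonnegative inverse, a fact from the theory of Fiedler and Pták [7]. He then verifies the projection inequality by calculation. Kiwiel [10] and Cegielski [5] developed this approach through Gram matrices further. Briskman and Needell [3], in their block Kaczmarz method, assume an inequality of this kind.

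We argue in the opposite direction, starting from the closest point in the intersection of the half-spaces. If a constraint were slack there, a small move along its normal would shorten the distance and harm no other constraint. This replaces both the matrix theorem and the calculation.

The second difficulty is to bound the distance to the solution set by the largest violation, as in Hoffman [9]. Todd uses the Kuhn–Tucker conditions and quadratic programming duality; other treatments based on duality include [4, 8, 12]. The shortest earlier route known to us obtains multipliers from Farkas' lemma, makes their support independent by Carathéodory's ratio test, and applies the Cauchy–Schwarz inequality. We make a single ratio test in the original space, so that Farkas' lemma and the multipliers disappear.

Several ingredients are old. Passing to the constraints that are tight at a closest point goes back to [1, 9], and our ratio test is the textbook way of reaching a basic solution. Moving in one direction without harming the other constraints is familiar from the theory of least elements [6]. Once the two difficulties are removed, we finish with the arguments of [1, 11] and a standard estimate for Fejér monotone sequences [2, Chapter 5]. These are written out in full. Our contribution is the proofs of Theorems 1 and 2. We have not seen them elsewhere, although we cite [5, 8, 10] from memory and have not compared their texts.

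Section 2 fixes notation and records the one observation about closest points that we need. Section 3 derives the constant, and Section 4 proves the main result, Theorem 3. Section 5 applies it to Todd's network example.

## 2. The Basic Method and Closest Points

Let $A$ be an $m\times n$ matrix with rows $a^1,\dots,a^m$ of unit Euclidean length. We assume throughout that $S=\{x\in\mathbb R^n\mid Ax\le b\}$ is nonempty, and we write

$$\sigma(z)=\max_i\,(a^i\cdot z-b_i).$$

An index set used as a subscript selects rows. A constraint is *tight* at a point if it holds there with equality, and *slack* if it holds strictly.

Fix $0<\lambda\le2$. The basic method replaces a point $z\notin S$ by $z-\lambda\sigma(z)a^i$, where $i$ attains the maximum. It is a special case of the method in Section 4, so its convergence will be proved rather than assumed.

**Lemma 1.** *Let $p$ be the closest point to $z$ in a nonempty polyhedron $T=\{x\mid Cx\le d\}$. If $v\cdot(z-p)>0$, then $c^j\cdot v>0$ for some row $c^j$ of $C$ whose constraint is tight at $p$.*

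*Proof.* Otherwise $p+\varepsilon v$ lies in $T$ for small $\varepsilon>0$, and it is closer to $z$ than $p$ is. ∎

If $w\in T$, then $c^j\cdot(w-p)\le0$ for every constraint tight at $p$. The lemma therefore contains the usual projection inequality

$$(z-p)\cdot(p-w)\ge0\qquad\text{for all }w\in T.\tag{1}$$

## 3. An Error Constant without Duality

A *basis* of $A$ is a submatrix $B$ formed by a maximal linearly independent set of rows. For $u\in\mathbb R^m$, let $u_B$ be the matching subvector, and set

$$\phi(A,u)=\max_B\,\bigl(u_B^T(BB^T)^{-1}u_B\bigr)^{1/2}.$$

The next result is [13, Theorem 3]. Its proof does not use the normalization of the rows.

**Theorem 1.** *If $Az\le b+u$, then $\operatorname{dist}(z,S)\le\phi(A,u)$.*

*Proof.* Let $w$ be the closest point to $z$ in $S$, let $h=z-w$, and let $J$ index the constraints tight at $w$. The set

$$X=\{x\mid A_Jx\le u_J,\ \ h\cdot x\ge\|h\|^2\}$$

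contains $h$. Choose $x\in X$ for which $L=\{i\in J\mid a^i\cdot x=u_i\}$ is as large as possible.

Extend a maximal independent set of rows of $A_L$ to a basis $B$ of $A$, and put $q=B^T(BB^T)^{-1}u_B$. Then $\|q\|\le\phi(A,u)$ and $Bq=u_B$. Thus $v=x-q$ is orthogonal to the chosen rows of $A_L$, and so $A_Lv=0$.

Suppose that $h\cdot v>0$. By Lemma 1, $a^j\cdot v>0$ for some $j\in J$, and every such $j$ lies outside $L$. Move from $x$ in the direction $v$ until the first of these rows reaches its bound $u_j$. The resulting point lies in $X$ and has a larger set $L$, a contradiction. Hence $h\cdot v\le0$, and

$$\|h\|^2\le h\cdot x\le h\cdot q\le\|h\|\,\phi(A,u).\qquad∎$$

Call $\phi$ an *error constant* if $\operatorname{dist}(z,S)\le\phi\,\sigma(z)$ for all $z\notin S$. Let $e$ be the vector of ones.

**Corollary 1.1.** *The number $\phi(A,e)$ is an error constant.*

*Proof.* Take $u=\sigma(z)e$. ∎

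Todd states the convergence ratio in terms of any number $\phi(A)$ such that $Az\le b+e$ implies $\operatorname{dist}(z,S)\le\phi(A)$. As the notation indicates, this is to hold for every $b$ that makes $S$ nonempty. Dividing $z$ and $b$ by $\sigma(z)$ shows that each such number is an error constant, so our results cover all of them.

## 4. Projecting onto Several Hyperplanes

The following theorem is the key step.

**Theorem 2.** *Suppose that the rows of $C$ satisfy $c^i\cdot c^j\le0$ for $i\ne j$, that $T=\{x\mid Cx\le d\}$ is nonempty, and that $Cz\ge d$. Then the closest point $p$ to $z$ in $T$ satisfies $Cp=d$. In particular, $p$ is the orthogonal projection of $z$ onto $\{x\mid Cx=d\}$.*

*Proof.* If constraint $i$ is slack at $p$, then $c^i\cdot(z-p)>0$. Lemma 1 with $v=c^i$ gives a tight constraint $j$, necessarily different from $i$, with $c^j\cdot c^i>0$. This contradicts the hypothesis. The last assertion holds because $p\in\{x\mid Cx=d\}\subseteq T$. ∎

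Todd's Theorem 4 and Corollary 4.2 are now consequences. The nonnegativity assertion below is included for completeness and is not used later.

**Corollary 2.1.** *Suppose that $c^i\cdot c^j\le0$ for $i\ne j$ and that $C\bar x>0$ for some $\bar x$. Then $T$ is nonempty for every $d$, and $G=CC^T$ is nonsingular. If $Cz\ge d$, the closest point to $z$ in $T$ is $p=z-C^TG^{-1}(Cz-d)$. Moreover, $G^{-1}\ge0$ entrywise.*

*Proof.* The point $-t\bar x$ lies in $T$ for large $t$. Theorem 2 with $z=0$ then shows that $Cx=d$ is solvable for every $d\le0$. So $C$ has full row rank, and $p$ is given by the usual formula for projection onto $\{x\mid Cx=d\}$.

For the last assertion, let $e^i,e^j$ be coordinate vectors, and take $z=0$ and $d=-e^i$. Then $p=-C^TG^{-1}e^i$, and $w=p-C^TG^{-1}e^j$ lies in $T$. Inequality (1) reads $(G^{-1})_{ij}\ge0$. ∎

We can now describe the method. Start from any $z^1$, and stop as soon as $z^k\in S$. If $z^k\notin S$, choose an index set $I=I(k)$ such that

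- (i) $I$ contains an index attaining $\sigma(z^k)$;
- (ii) $a^i\cdot a^j\le0$ for distinct $i,j\in I$;
- (iii) $A_Iz^k\ge b_I$.

Let $p^k$ be the orthogonal projection of $z^k$ onto $F_k=\{x\mid A_Ix=b_I\}$, and set

$$h^k=z^k-p^k,\qquad z^{k+1}=z^k-\lambda h^k.$$

The set $T_k=\{x\mid A_Ix\le b_I\}$ contains $S$. By Theorem 2, therefore, $F_k$ is nonempty and $p^k$ is the closest point to $z^k$ in $T_k$.

Todd requires in addition that $A_I\bar x>0$ for some $\bar x$. In that case Corollary 2.1 shows that his step

$$z^{k+1}=z^k-\lambda A_I^T(A_IA_I^T)^{-1}(A_Iz^k-b_I)$$

is well defined and agrees with ours. The next theorem thus contains [13, Theorem 5].

**Theorem 3.** *Let $S$ be nonempty, let $A$ have unit rows, and let $0<\lambda\le2$. For any choice of sets $I(k)$ satisfying (i)–(iii), the following hold.*

*(a) If $z^k\notin S$, then for every $w\in S$,*

$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2-\lambda(2-\lambda)\,\sigma(z^k)^2.$$

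*(b) Let $\lambda<2$, and let $\phi$ be any error constant, for instance $\phi(A,e)$. Either the method terminates, or the iterates converge to some $z^*\in S$ with*

$$\|z^k-z^*\|\le2\operatorname{dist}(z^1,S)\,\beta^{k-1},\qquad\beta=\bigl(1-\lambda(2-\lambda)\phi^{-2}\bigr)^{1/2}\in(0,1).$$

*In particular, $\beta=(1-\phi^{-2})^{1/2}$ when $\lambda=1$.*

*(c) If $\lambda=2$ and $S$ is $n$-dimensional, the method terminates.*

*Proof.* For the index $i$ in (i) we have $\sigma(z^k)=a^i\cdot h^k\le\|h^k\|$. Expanding the square gives, for every $w$,

$$\|z^{k+1}-w\|^2=\|z^k-w\|^2-\lambda(2-\lambda)\|h^k\|^2-2\lambda\,h^k\cdot(p^k-w).\tag{2}$$

(a) If $w\in S$, then $w\in T_k$, and so $h^k\cdot(p^k-w)\ge0$ by (1). The claim follows from (2).

(b) Suppose that the method does not terminate. Let $w^k$ be the closest point to $z^k$ in $S$, and let $\delta_k=\|z^k-w^k\|$. By (a) with $w=w^k$,

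$$0<\delta_{k+1}^2\le\delta_k^2-\lambda(2-\lambda)\sigma(z^k)^2\le\bigl(1-\lambda(2-\lambda)\phi^{-2}\bigr)\delta_k^2.$$

Hence $0<\beta<1$ and $\delta_k\le\delta_1\beta^{k-1}$. By (a) again, all iterates from $z^k$ onward lie within $\delta_k$ of $w^k$. They therefore converge to a point $z^*$ with $\|z^k-z^*\|\le2\delta_k$. Since $\delta_k\to0$, this point lies in $S$.

(c) Suppose that the method does not terminate, and let $S$ contain a closed ball with center $y$ and radius $\rho>0$. Taking $w=y+\rho h^k/\|h^k\|$ in (1) gives $h^k\cdot(p^k-y)\ge\rho\|h^k\|$. By (2),

$$\|z^{k+1}-y\|^2\le\|z^k-y\|^2-4\rho\|h^k\|.$$

Thus $\sum_k\|h^k\|<\infty$, and the iterates converge to some $z^*$. Since $\sigma(z^k)\le\|h^k\|\to0$, we have $z^*\in S$.

A constraint that is slack at $z^*$ is slack at $z^k$ for all large $k$, and (iii) then excludes it from $I(k)$. So $z^*\in F_k$ for all large $k$. For these $k$ we have $h^k\cdot(p^k-z^*)=0$, and (2) gives $\|z^{k+1}-z^*\|=\|z^k-z^*\|$. These distances are eventually constant and tend to zero. Hence some $z^k$ equals $z^*\in S$, a contradiction. ∎

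## 5. A Finitely Convergent Case

Suppose that every two distinct rows of $A$ have nonpositive inner product. This holds for the node-edge incidence matrix of a directed graph, once zero rows are deleted and the others are scaled. Following [13, Theorem 6], take $\lambda=1$ and $I(0)=\emptyset$, and form $I(k)$ by adding to $I(k-1)$ all constraints violated at $z^k$.

The constraints in $I(k-1)$ are tight at $z^k$. Consequently, as long as $z^k\notin S$, conditions (i)–(iii) hold and $I(k)$ is strictly larger than $I(k-1)$. The method therefore reaches $S$ in at most $m$ steps. This is Todd's counting argument, but his construction of a vector $\bar x$ at each step is no longer needed.

## References

[1] S. Agmon, "The Relaxation Method for Linear Inequalities," *Canadian Journal of Mathematics* 6 (1954), 382–392.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer (2011).

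[3] J. Briskman and D. Needell, "Block Kaczmarz Method with Inequalities," arXiv:1406.7339.

[4] J.V. Burke and P. Tseng, "A Unified Analysis of Hoffman's Bound via Fenchel Duality," *SIAM Journal on Optimization* 6 (1996), 265–282.

[5] A. Cegielski, "Obtuse Cones and Gram Matrices with Non-negative Inverse," *Linear Algebra and its Applications* 335 (2001), 167–181.

[6] R.W. Cottle and A.F. Veinott, Jr., "Polyhedral Sets Having a Least Element," *Mathematical Programming* 3 (1972), 238–249.

[7] M. Fiedler and V. Pták, "On Matrices with Non-positive Off-diagonal Elements and Positive Principal Minors," *Czechoslovak Mathematical Journal* 12 (1962), 382–400.

[8] O. Güler, A.J. Hoffman and U.G. Rothblum, "Approximations to Solutions to Systems of Linear Inequalities," *SIAM Journal on Matrix Analysis and Applications* 16 (1995), 688–696.

[9] A.J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952), 263–265.

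[10] K.C. Kiwiel, "Monotone Gram Matrices and Deepest Surrogate Inequalities in Accelerated Relaxation Methods for Convex Feasibility Problems," *Linear Algebra and its Applications* 252 (1997), 27–33.

[11] T. Motzkin and I.J. Schoenberg, "The Relaxation Method for Linear Inequalities," *Canadian Journal of Mathematics* 6 (1954), 393–404.

[12] J. Peña, J. Vera and L.F. Zuluaga, "New Characterizations of Hoffman Constants for Systems of Linear Constraints," arXiv:1905.02894.

[13] M.J. Todd, "Some Remarks on the Relaxation Method for Linear Inequalities," Technical Report 419, School of Operations Research and Industrial Engineering, Cornell University (1979).
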